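# Minimax rates of uniform convergence in frontier estimation under a continuity condition on high order moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard, Guillou and Stupfler (2014) proved the uniform consistency of a frontier estimator under a continuity condition on the normalised conditional moments of high order. We determine how much a condition of this type can improve the rate of convergence. The frontier is $\eta$-Hölder on $[0,1]^d$ with $\eta\le1$, the design density is bounded above and below, and the conditional tail is bounded from below by a power $\alpha>2$. No tail expansion is assumed. When the logarithms of the normalised moments share a modulus of continuity $\omega$, we find the minimax uniform error up to constants which do not depend on $\omega$. The classical rate $(\log n/n)^{\eta/(\alpha\eta+d)}$ can be improved if and only if $\omega(0+)=0$, and a series criterion decides when the dimension-free rate $n^{-1/\alpha}$ is attainable. The lower bound is matched by an estimator, tuned to the parameters of the model, which uses a different moment order at each spatial scale.

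## 1 Introduction

Consider a random pair $(X,Y)$ such that $X$ takes its values in $E=[0,1]^d$ and, given $X=x$, the variable $Y$ is positive with a finite right endpoint $g(x)$. The problem is to recover the frontier $g$, uniformly on $E$, from $n$ independent observations $(X_i,Y_i)$. Put $W=Y/g(X)$ and
$$
\overline{\mathcal F}(y\,|\,x)=\mathbb P(W>y\,|\,X=x),\qquad M_p(x)=\mathbb E(W^p\,|\,X=x)=p\int_0^1y^{p-1}\,\overline{\mathcal F}(y\,|\,x)\,dy. \tag{1}
$$
Girard *et al.* (2014) study an estimator built from kernel moments of order $p_n\to\infty$ with bandwidth $h_n\to0$. Their consistency theorem uses a hypothesis, called $(NP_3)$, by which $M_{cp_n}(x')/M_{cp_n}(x)\to1$ uniformly over $\|x-x'\|\le h_n$, for each $c\ge1$. Their rates come from another assumption, namely a second order expansion of $\overline{\mathcal F}(\cdot\,|\,x)$. We ask what the continuity of the moments yields on its own, when it is quantified by
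$$
|\log M_p(x)-\log M_p(x')|\le\omega(\|x-x'\|)\quad\text{for all } p\ge1. \tag{2}
$$

For an $\eta$-Hölder frontier and a tail of order $(1-y)^\alpha$, the benchmark is
$$
(\log n/n)^{\eta/(\alpha\eta+d)}. \tag{3}
$$
For $d=1$, this exponent was shown to be minimax by Härdle *et al.* (1995), and by Jirak *et al.* (2014) in regression with one-sided errors. The uniform rate (3) was obtained by Drees *et al.* (2019) for $d=1$ and by Selk *et al.* (2022) in any dimension. When $\alpha\le2$, the lower bounds of Jirak *et al.* (2014) hold even if the error distribution is known. When $\alpha>2$, they perturb the error distribution together with the frontier. Condition (2) restricts such perturbations, and this is why we consider $\alpha>2$.

Two ways of going beyond (3) are known. The first one extrapolates a tail expansion, as in Hall (1982) for an endpoint, and in Hall *et al.* (1997) and Girard *et al.* (2013, 2014) for a frontier. The second one requires that the inefficiency distribution, or some feature of it, does not depend on $x$. The shape of the frontier is then estimated by ordinary regression and its position by an extreme residual: see Martins-Filho and Yao (2007) and Fang *et al.* (2022). To our knowledge, no minimax rate is available under (2), where there is no expansion and the law of $W$ varies with $x$.

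We obtain this rate for every modulus $\omega$, with the exact logarithmic factors and dependence on the confidence level. Our other assumptions are that $\eta\le1$, that the design density is bounded above and below, and that $\overline{\mathcal F}(y\,|\,x)\ge c_F(1-y)^\alpha$ with $\alpha>2$. For example, let $d=\eta=1$ and $\omega(h)=h$. If $\alpha=4$, the rate $(\log n/n)^{1/5}$ in (3) becomes $n^{-1/4}$, which is the rate of the sample maximum for a single endpoint. If $\alpha=3$, the rate $(\log n/n)^{1/4}$ becomes $n^{-1/3}\log n$, and the full logarithm is necessary.

Some of our tools are borrowed. The last step of the estimator is the shift by an extreme residual mentioned above. The lower bound uses the second moment method (Ingster and Suslina, 2003), with an overlap computation similar to that of Arias-Castro *et al.* (2008) for random paths. Scales are grouped as in the theory of random Fourier series (Kahane, 1985).

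Section 2 contains the statements and the definition of the estimator. Section 3 is devoted to the proofs, which rely on three lemmas established in the Appendix.

## 2 Main results

We equip $\mathbb R^d$ with the maximum norm and write $\|\cdot\|_\infty$ for the supremum over $E$. Fix $\alpha>2$, $\eta\in(0,1]$, $c_f,c_F\in(0,1]$ and $c_g>0$. A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty]$ such that $\omega(h)/h$ is nonincreasing. This includes all positive nondecreasing concave functions, and $\omega\equiv\infty$. Our hypotheses are the following.

**$(H_1)$** $X$ has a density $f$ on $E$ with $c_f\le f\le1/c_f$. The function $\theta=\log g$ satisfies $\|\theta\|_\infty\le c_g$ and $|\theta(x)-\theta(x')|\le c_g\|x-x'\|^\eta$.

**$(H_2)$** $\overline{\mathcal F}(y\,|\,x)\ge c_F(1-y)^\alpha$ for all $x\in E$ and $y\in[0,1]$.

**$(M_\omega)$** Inequality (2) holds for all $x\ne x'$ in $E$.

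If $\omega(0+)=0$, then $(M_\omega)$ implies $(NP_3)$ for every choice of $(p_n)$ and $(h_n)$. Let $\mathcal P(\omega)$ be the set of distributions satisfying the three hypotheses. The minimax error at confidence level $1-e^{-\lambda}$ is
$$
\mathcal R_n(\omega,\lambda)=\inf\Big\{r>0:\ \text{some estimator } \widehat g \text{ satisfies } \sup_{\mathcal P(\omega)}\mathbb P(\|\widehat g-g\|_\infty>r)\le e^{-\lambda}\Big\}.
$$
Unless otherwise stated, $c$ and $C$ denote positive constants which depend only on $(d,\alpha,\eta,c_f,c_F,c_g)$ and may change from line to line.

Let $\omega_0=1$, $\omega_j=1\wedge\omega(2^{-j})$ for $j\ge1$, and
$$
u_j=\big(2^{jd}\,\omega_j^{\alpha-2}\big)^{1/(\alpha-1)}.
$$
Given $\lambda\ge2$ and an integer $J\ge0$, set $\lambda_m=2^m\lambda$ and split $\{0,\dots,J\}$ into the blocks $I_m=\{j\le J:\lambda_m\le j+\lambda<2\lambda_m\}$, $m\ge0$. Define
$$
U_m=\sum_{j\in I_m}u_j,\qquad S_J=\sum_{m\ge0}\lambda_m^{1/\alpha}\,U_m^{1-1/\alpha},
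$$
$$
r_n(\omega,\lambda)=\min_{J\ge0}\left\{2^{-J\eta}+\sqrt{\frac{2^{Jd}(J+\lambda)}n}+\frac{S_J}{n^{1/\alpha}}\right\}. \tag{4}
$$
The last two terms in (4) are both at most $2^{-J\eta}$ exactly when $n\ge N_J$, where
$$
N_J=\max\big\{2^{J(2\eta+d)}(J+\lambda),\ 2^{J\eta\alpha}S_J^\alpha\big\}.
$$
Our first result is the lower bound.

**Theorem 1.** *For every modulus $\omega$ and all $n\ge\lambda\ge2$,*
$$
\mathcal R_n(\omega,\lambda)\ge c\,r_n(\omega,\lambda).
$$
*The bound remains true on the subclass of $\mathcal P(\omega)$ where $X$ is uniform and, for all $y\in[0,1)$ and $h=\|x-x'\|>0$,*
$$
\overline{\mathcal F}(y\,|\,x)\le e^{\omega(h)}\,\overline{\mathcal F}(y\,|\,x')\quad\text{and}\quad|\overline{\mathcal F}(y\,|\,x)-\overline{\mathcal F}(y\,|\,x')|\le h^\eta. \tag{5}
$$

We now construct an estimator which attains this bound. Informally, a comparison of moments of order $p$ on two nested cubes of side about $h$ estimates an increment of $\theta$, with bias $\omega(h)/p$ and variance $p^{\alpha-2}/(nh^d)$. The order should therefore depend on the scale. High orders can be used on large cubes only after the data have been divided by a good preliminary estimate, so the construction is iterative.

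Let $\mathcal Q_j$ be the partition of $E$ into dyadic cubes of side $2^{-j}$, and let $Q_j(x)$ be the cube of $\mathcal Q_j$ containing $x$. Put $\delta=1/30$ and $\varepsilon_J=(1\vee30c_g)\,2^{-J\eta}$.

**The update of level $J$.** Its input is a function $\widetilde\theta$, constant on the cubes of $\mathcal Q_J$, and a batch of $N$ observations. Write $\varepsilon=\varepsilon_J$, and let $j_0$ be the smallest integer in $[0,J]$ such that
$$
\sum_{j_0<j\le J}(\sqrt{\omega_j}+\varepsilon)\le\delta. \tag{6}
$$
For $j\in I_m$, define
$$
w_j=\frac{u_j}{S_J}\left(\frac{\lambda_m}{U_m}\right)^{1/\alpha},\qquad p_j=1\vee\left[\frac1\varepsilon\left(\frac{\omega_j}{\delta w_j}\wedge\sqrt{\omega_j}\right)\right]. \tag{7}
$$
Note that $\sum_{j=0}^Jw_j=1$. With $\widetilde Y_i=Y_i\exp(-\widetilde\theta(X_i))$, let
$$
\widehat\mu_p(Q)=\frac1N\sum_{i=1}^N\widetilde Y_i^{\,p}\,\mathbf 1\{X_i\in Q\},\qquad\widehat\ell_p(Q)=\frac1p\log\frac{\widehat\mu_p(Q)}{\widehat\mu_0(Q)},
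$$
$$
\widehat\Gamma(x)=\sum_{j_0<j\le J}\big[\widehat\ell_{p_j}(Q_j(x))-\widehat\ell_{p_j}(Q_{j-1}(x))\big].
$$
The output is
$$
\widetilde\theta^+(x)=\widetilde\theta(x)+\widehat\Gamma(x)+\max_{i:\,X_i\in Q_{j_0}(x)}\big\{\log\widetilde Y_i-\widehat\Gamma(X_i)\big\}. \tag{8}
$$
If some cube of $\mathcal Q_J$ contains no observation, we set $\widetilde\theta^+=\widetilde\theta$. In both cases $\widetilde\theta^+$ is constant on the cubes of $\mathcal Q_J$.

**The estimator.** Let $C_0\ge1$ be the constant of Proposition 2 below and $C_1=2C_0\sum_{i\ge0}(i+2)4^{-i\eta}$. Let $J^*$ be the largest $J$ with $C_1N_J\le n$, or $J^*=-1$ if there is none. Starting from the zero function, apply the updates of levels $J=0,\dots,J^*$ in turn, using $\lceil C_0(J^*-J+2)N_J\rceil$ new observations at level $J$. Call the result $\widehat\theta_n$ and set $\widehat g_n=\exp\widehat\theta_n$.

**Theorem 2.** *Let $\omega$ be a modulus and $n\ge\lambda\ge2$. Assume that $(H_1)$ and $(H_2)$ hold, and that (2) holds for $1\le p\le n$. Then*
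$$
\mathbb P\big(\|\widehat g_n-g\|_\infty>C\,r_n(\omega,\lambda)\big)\le e^{-\lambda}.
$$
*Consequently, $c\,r_n(\omega,\lambda)\le\mathcal R_n(\omega,\lambda)\le C\,r_n(\omega,\lambda)$.*

The estimator depends on $\omega$, $\lambda$ and the constants of the model. We do not address adaptation. For almost sure statements we use the estimator $\check g_n$ defined, for $2^k\le n<2^{k+1}$ and $k\ge3$, as $\widehat g_{2^k}$ with $\lambda=2\log k$.

For Hölder moduli, the behaviour changes at the exponent
$$
s_*=d/(\alpha-2).
$$

**Corollary 1.** *Let $\omega(h)=Lh^s$ with $L>0$ and $s\in[0,1]$, and fix $\lambda\ge2$. As $n\to\infty$,*
$$
\mathcal R_n(\omega,\lambda)\asymp\left(\frac{\log n}n\right)^{\eta/(2\eta+d)}\vee v_n,\qquad v_n=\begin{cases}(\log n/n)^{\eta/(\alpha\eta+d-s(\alpha-2))}&\text{if } s<s_*,\\ n^{-1/\alpha}\log n&\text{if } s=s_*,\\ n^{-1/\alpha}&\text{if } s>s_*.\end{cases}
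$$
*For every distribution in $\mathcal P(\omega)$, the error $\|\check g_n-g\|_\infty$ is almost surely at most of this order, provided that $v_n$ is replaced by $(\log\log n/n)^{1/\alpha}$ when $s>s_*$.*

Both ends of the range of possible rates can be characterised.

**Corollary 2.** *Fix a modulus $\omega$ and $\lambda\ge2$.*

*(i) If $\omega(0+)>0$, then $\mathcal R_n(\omega,\lambda)$ has the order (3). If $\omega(0+)=0$, it is negligible with respect to (3).*

*(ii) One has $\mathcal R_n(\omega,\lambda)\asymp n^{-1/\alpha}$ if and only if $\eta>s_*$ and $\sup_JS_J<\infty$.*

For instance, suppose that $\eta>s_*$ and that $\omega(h)\asymp h^{s_*}|\log h|^{-\kappa}$ as $h\to0$. A complete block $I_m$ then contributes a term of order $2^{m(1-\kappa(\alpha-2)/\alpha)}$ to $S_J$. The rate $n^{-1/\alpha}$ is thus attainable if and only if $\kappa>\alpha/(\alpha-2)$.

It is essential that (2) controls *relative* oscillations. By the second inequality in (5), Theorem 1 with $\omega\equiv\infty$ shows that $\eta$-Hölder continuity of $x\mapsto\overline{\mathcal F}(y\,|\,x)$, uniformly in $y$, does not improve upon (3).

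We finally return to the Hall class. Here we assume Hölder continuity of all the coefficients, whereas Girard *et al.* (2014) assume it for the tail index only.

**Corollary 3.** *Assume that $(H_1)$ holds and that, with $z=1/(1-y)$,*
$$
\overline{\mathcal F}(y\,|\,x)=z^{-a(x)}\big[L_0(x)+L_1(x,z)\,z^{-b(x)}\big],
$$
*where $a,b,L_0$ are positive, $L_1$ is bounded and $\max_Ea=\alpha>2$. Assume also that $a$, $b$, $L_0$ and $L_1(\cdot,z)$ are Hölder continuous with exponent $s\in(0,1]$, uniformly in $z$. Then $(H_2)$ holds for some $c_F$. The estimator $\check g_n$, computed with this $c_F$ and with $\omega(h)=k^2h^s$ when $2^k\le n<2^{k+1}$, satisfies*
$$
\|\check g_n-g\|_\infty=O(n^{-\rho}\log^3n)\ \text{ almost surely},\qquad\frac1\rho=\max\Big\{\alpha,\ 2+\frac d\eta+(\alpha-2)\Big(1-\frac s\eta\Big)_+\Big\}.
$$

To compare, let $\underline b=\min_Eb$. Theorem 2 of Girard *et al.* (2014) gives an error $O(e_n)$ with $e_n^2=p_n^{\alpha-2}\log n/(nh_n^d)$, under conditions which include $h_n^\eta=O(e_n)$ and $p_n^{-\underline b-1}=O(e_n)$. These conditions force $n^{-\rho'}=O(e_n)$, where $1/\rho'=2+d/\eta+(\alpha-2)/(\underline b+1)$. One has $\rho>\rho'$ exactly when
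$$
s\wedge s_*>\eta\,\underline b/(\underline b+1).
$$
In particular, if $s\wedge s_*\ge\eta$, Corollary 3 gives a polynomially faster rate whatever $\underline b$ is, although our estimator does not use the expansion.

## 3 Proofs of the main results

Let $J_n$ be the largest $J$ such that $N_J\le n$. By Lemma 1, $r_n(\omega,\lambda)$ has the order $2^{-J_n\eta}$.

We begin with the lower bound. Let $G(t)=(1-e^{-t})^\alpha$ for $t\ge0$, let $q=G'$, and let $\|\cdot\|_q$ be the norm of $L^2(q(t)\,dt)$ on $(0,\infty)$. Under the reference distribution $P_0$, $X$ is uniform on $E$ and $-\log Y$ is independent of $X$ with density $q$. Then $g\equiv1$ and $\overline{\mathcal F}(y\,|\,x)=(1-y)^\alpha$, so that $P_0$ belongs to $\mathcal P(\omega)$ and satisfies (5). For $\xi\in E$ and $j\ge0$, put
$$
\psi_j^\xi(x)=1\wedge(2-2^j\|x-\xi\|)_+.
$$
The next result shows that perturbations at many scales can be stacked around an unknown point without being detected.

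**Proposition 1.** *There is $c_1=c_1(d)>0$ with the following property. For $\xi\in E$, let $P_\xi$ be a distribution under which $X$ is uniform and $-\log Y$ has a conditional density $q_\xi(\cdot\,|\,x)$ on $(0,\infty)$, measurable in all its arguments. Put $\chi_\xi(x)=\|q_\xi(\cdot\,|\,x)/q-1\|_q$. Let $\lambda\ge2$, and assume that there are numbers $y_j\ge0$ such that, for all $\xi$, $x$ and $k\ge0$,*
$$
\chi_\xi(x)\le\sum_{j\ge0}2^{jd/2}y_j\,\psi_j^\xi(x)\quad\text{and}\quad n\sum_{j\le k}y_j^2\le c_1(k+\lambda). \tag{9}
$$
*Then no event $\mathcal A$ satisfies both $P_0^{\otimes n}(\mathcal A)\le e^{-\lambda}$ and $\inf_\xi P_\xi^{\otimes n}(\mathcal A)\ge1-e^{-\lambda}$.*

**Proof of Proposition 1.** Let $\Lambda_\xi=dP_\xi^{\otimes n}/dP_0^{\otimes n}$ and $\Lambda=\int_E\Lambda_\xi\,d\xi$. By independence and the Cauchy–Schwarz inequality,
$$
\mathbb E_0(\Lambda_\xi\Lambda_{\xi'})\le\Big(1+\int_E\chi_\xi\chi_{\xi'}\Big)^n\le\exp\Big(n\int_E\chi_\xi\chi_{\xi'}\Big).
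$$
For $\xi\ne\xi'$, let $K$ be the largest integer such that $\|\xi-\xi'\|<2^{2-K}$. The integral $\int_E\psi_j^\xi\psi_l^{\xi'}$ vanishes if $j\wedge l>K$, and it is always at most $4^d2^{-(j\vee l)d}$. Hence, with $C$ depending on $d$ only,
$$
n\int_E\chi_\xi\chi_{\xi'}\le Cn\sum_{i\ge0}2^{-id/2}\sum_{j\le K}y_jy_{j+i}\le Cn\sum_{i\ge0}2^{-id/2}\sum_{j\le K+i}y_j^2\le Cc_1(K+\lambda).
$$
If $\xi$ and $\xi'$ are independent and uniform on $E$, then $\mathbb P(K\ge k)\le2^{(3-k)d}$. For $c_1$ small enough, we thus get
$$
\mathbb E_0(\Lambda^2)\le e^{Cc_1\lambda}\,\mathbb E(e^{Cc_1K})\le2e^{\lambda/4}.
$$
An event $\mathcal A$ with the two stated properties would give
$$
(1-e^{-\lambda})^2\le[\mathbb E_0(\Lambda\mathbf 1_{\mathcal A})]^2\le2e^{-3\lambda/4}.
$$
For $\lambda\ge2$ the left-hand side exceeds $0.7$ and the right-hand side is below $0.5$, a contradiction. ∎

**Proof of Theorem 1.** Let $J=J_n+1$, so that $n<N_J$. Let $\varepsilon=c_02^{-J\eta}$, where $c_0\le1\wedge c_g$ is a small constant. We shall construct distributions $P_\xi\in\mathcal P(\omega)$ which satisfy (5) and (9), and whose frontiers satisfy $g_\xi(\xi)=e^{-\varepsilon}<1-\varepsilon/2$.

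This is enough. Indeed, if some estimator had an error at most $\varepsilon/4$ with probability at least $1-e^{-\lambda}$ under $P_0$ and under every $P_\xi$, the event $\{\|\widehat g-1\|_\infty>\varepsilon/4\}$ would contradict Proposition 1. Hence $\mathcal R_n(\omega,\lambda)\ge\varepsilon/4\ge c\,r_n(\omega,\lambda)$.

Below, $h=\|x-x'\|$. We shall use the inequality
$$
\varepsilon\,|\psi_j^\xi(x)-\psi_j^\xi(x')|\le\varepsilon\,(1\wedge2^Jh)\le c_0h^\eta,\qquad j\le J. \tag{10}
$$

*Case 1: $n<2^{J(2\eta+d)}(J+\lambda)$.* Let $-\log Y=\varepsilon\psi_J^\xi(X)+T$, where $T$ has density $q$ and is independent of $X$. The law of $W$ given $X$ is the same as under $P_0$, and $(H_1)$ follows from (10). Lemma 3(i) gives $\chi_\xi\le C\varepsilon\psi_J^\xi$. Take $y_J=C\varepsilon2^{-Jd/2}$ and $y_j=0$ for $j\ne J$. Then $ny_J^2\le Cc_0^2(J+\lambda)$, and (9) holds when $c_0$ is small.

*Case 2: $n<2^{J\eta\alpha}S_J^\alpha$.* Let $\mathcal J$, $U'_m$ and $S'$ be as in Lemma 2. For $j\in\mathcal J\cap I_m$, set
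$$
\beta_j=\varepsilon\,\frac{u_j}{S'}\left(\frac{\lambda_m}{U'_m}\right)^{1/\alpha},\qquad t_j=\frac{5\alpha\beta_j}{\omega_j},\qquad\kappa_j(x)=\frac{\omega_j}{5\alpha}\,\psi_j^\xi(x).
$$
All sums over $j$ are now restricted to $\mathcal J$. We have $\sum_j\beta_j=\varepsilon$, and $\sum_j\kappa_j(x)\le1$ by Lemma 2(i). Define
$$
\beta(x)=\sum_j\kappa_j(x)\,t_j=\sum_j\beta_j\psi_j^\xi(x),\qquad\phi_x(t)=t+\sum_j\kappa_j(x)\,(t\wedge t_j).
$$
Under $P_\xi$ and given $X=x$, let $-\log Y=\beta(x)+T$, where $T$ has the distribution function $G\circ\phi_x$. Then $\theta=-\beta$, $\beta(\xi)=\varepsilon$ and $\overline{\mathcal F}(e^{-t}\,|\,x)=G(\phi_x(t))$.

Let us check that $P_\xi$ belongs to the model. Hypothesis $(H_2)$ holds because $\phi_x(t)\ge t$. By (10), both $|\beta(x)-\beta(x')|$ and $|\phi_x(t)-\phi_{x'}(t)|$ are at most $c_0h^\eta$. This gives $(H_1)$ and, since $q\le1$, the second inequality in (5). Next, Lemma 2(ii) yields
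$$
\phi_x(t)\le\phi_{x'}(t)+t\,\omega(h)/\alpha\le(1+\omega(h)/\alpha)\,\phi_{x'}(t).
$$
By concavity of $1-e^{-t}$, one has $G(\gamma t)\le\gamma^\alpha G(t)$ for $\gamma\ge1$. The first inequality in (5) follows, and by (1) it implies $(M_\omega)$.

It remains to check (9). By Lemma 3(ii),
$$
\chi_\xi(x)\le C\sum_j\kappa_j(x)\,t_j^{\alpha/2}\le C\sum_j\beta_j^{\alpha/2}\omega_j^{1-\alpha/2}\psi_j^\xi(x).
$$
The first part of (9) thus holds with $y_j=0$ outside $\mathcal J$ and, for $j\in\mathcal J\cap I_m$,
$$
y_j^2=C\,\frac{\beta_j^\alpha}{u_j^{\alpha-1}}=C\left(\frac\varepsilon{S'}\right)^\alpha\frac{\lambda_mu_j}{U'_m}.
$$
Lemma 2(iii) gives $n(\varepsilon/S')^\alpha\le Cc_0^\alpha$. Therefore
$$
n\sum_{j\le k}y_j^2\le Cc_0^\alpha\sum_{m:\,\lambda_m\le k+\lambda}\lambda_m\le2Cc_0^\alpha(k+\lambda),
$$
and (9) holds when $c_0$ is small. ∎

The upper bound rests on the fact that each update halves the error bound.

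**Proposition 2.** *There is a constant $C_0\ge1$, depending only on $(d,\alpha,\eta,c_f,c_F,c_g)$, with the following property. Let $J\ge0$, $\lambda\ge2$, $\nu\ge1$ and $N\ge C_0\nu N_J$. Assume that $(H_1)$ and $(H_2)$ hold, and that (2) holds for $1\le p\le2^{J\eta}$. If $\widetilde\theta$ is nonrandom, constant on the cubes of $\mathcal Q_J$ and such that $\|\widetilde\theta-\theta\|_\infty\le\varepsilon_J$, then*
$$
\mathbb P\big(\|\widetilde\theta^+-\theta\|_\infty>\varepsilon_J/2\big)\le e^{-\nu\lambda}.
$$

**Proof of Proposition 2.** The constants $c$ and $C$ in this proof do not depend on $C_0$. Write $\varepsilon=\varepsilon_J$, $\tau=\theta-\widetilde\theta$ and $\overline\tau(Q)=\mathbb E(\tau(X)\,|\,X\in Q)$. Then $\widetilde Y=e^{\tau(X)}W$ and $|\tau|\le\varepsilon$. For $j_0<j\le J$, we have $p_j\le2^{J\eta}$, and (6) shows that $\omega_j\le\delta^2$. It follows from (6) and (7) that
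$$
\omega(2^{1-j})\le2\omega_j\le1,\qquad\sum_{j>j_0}p_j\varepsilon\le\delta,\qquad\sum_{j>j_0}\frac{\omega_j}{p_j}\le\varepsilon\sum_{j>j_0}(\delta w_j+\sqrt{\omega_j})\le2\delta\varepsilon. \tag{11}
$$
Let $\mu_p(Q)=\mathbb E\,\widehat\mu_p(Q)$. Define $\ell_p$ and $\Gamma$ as $\widehat\ell_p$ and $\widehat\Gamma$, with $\mu$ in place of $\widehat\mu$.

*Step 1: the bias.* Fix $j>j_0$ and $p=p_j$. We have
$$
\ell_p(Q)=\frac1p\log\mathbb E\big(e^{p\tau(X)}M_p(X)\,|\,X\in Q\big).
$$
By Jensen's inequality and Hoeffding's lemma,
$$
0\le\frac1p\log\mathbb E\big(e^{p\tau(X)}\,|\,X\in Q\big)-\overline\tau(Q)\le\frac{p\varepsilon^2}2.
$$
On $Q_{j-1}(x)$, the function $\log M_p$ takes its values in an interval of length $2\omega_j$. The values of $\ell_p-\overline\tau$ at $Q_j(x)$ and at $Q_{j-1}(x)$ therefore differ by at most $2\omega_j/p+p\varepsilon^2/2$. Moreover, $|\overline\tau(Q_J(x))-\tau(x)|\le c_g2^{-J\eta}\le\delta\varepsilon$, because $\widetilde\theta$ is constant on $Q_J(x)$. Summing over $j$ and using (11), we obtain
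$$
\sup_{x\in E}\big|\Gamma(x)-\tau(x)+\overline\tau(Q_{j_0}(x))\big|\le6\delta\varepsilon. \tag{12}
$$

*Step 2: the random term.* In this step, all indices $j$ and $l$ belong to $(j_0,J]$. Put
$$
\sigma_j^2=2^{jd}p_j^{\alpha-2},\qquad s_m^2=\sum_{j\in I_m}\sigma_j^2,\qquad\Delta_m=s_m\sqrt{\nu\lambda_m/N}.
$$
By (7), $\sigma_j^2\le2^{jd}+u_j^{\alpha-1}(\delta\varepsilon w_j)^{2-\alpha}$ and
$$
\lambda_m\sum_{j\in I_m}u_j^{\alpha-1}w_j^{2-\alpha}\le S_J^{\alpha-2}\big(\lambda_m^{1/\alpha}U_m^{1-1/\alpha}\big)^2.
$$
Since $\lambda_m\le J+\lambda$ for nonempty blocks and $\varepsilon\ge2^{-J\eta}$, we get
$$
\sum_m\Delta_m\le C\sqrt{\frac\nu N}\left[\sqrt{2^{Jd}(J+\lambda)}+\varepsilon^{1-\alpha/2}S_J^{\alpha/2}\right]\le C\varepsilon\sqrt{\frac{\nu N_J}N}\le\frac{C\varepsilon}{\sqrt{C_0}}. \tag{13}
$$

The difference $\widehat\Gamma(x)-\Gamma(x)$ is a signed sum of four expressions of the form
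$$
\sum_j\frac1{p_j}\log(1+\zeta_j),\qquad\zeta_j=\frac{\widehat\mu_{\pi_j}(Q'_j)}{\mu_{\pi_j}(Q'_j)}-1.
$$
In each of them, the sequence $(\pi_j)$ is either $(p_j)$ or zero, and the sequence $(Q'_j)$ is either $(Q_j(x))$ or $(Q_{j-1}(x))$. The variable $\zeta_j$ is the centred empirical mean of
$$
V_j=\widetilde Y^{\pi_j}\,\mathbf 1\{X\in Q'_j\}/\mu_{\pi_j}(Q'_j).
$$
Hypothesis $(H_2)$ at $y=1-1/(2p)$ gives
$$
M_p(x)\ge c_F\,2^{-\alpha-1}p^{-\alpha},\qquad p\ge1. \tag{14}
$$
By (11), $\pi_j|\tau|\le1$ and the oscillation of $\log M_{\pi_j}$ on $Q'_j$ is at most 1, where $M_0=1$. Together with $(H_1)$ and (14), this yields
$$
0\le V_j\le C2^{jd}p_j^\alpha=Cp_j^2\sigma_j^2\quad\text{and}\quad\mathbb E(V_j\,|\,X)\le C2^{jd}.
$$
For $l\ge j$, it follows that $\mathbb E(V_j^2\mathbf 1\{X\in Q'_l\})\le Cp_j^2\sigma_j^22^{-(l-j)d}$. Since $V_l$ vanishes when $X\notin Q'_l$, the Cauchy–Schwarz inequality gives
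$$
\mathbb E(V_jV_l)\le C\,p_jp_l\,\sigma_j\sigma_l\,2^{-(l-j)d/2}.
$$
The block sum $Z_m=\sum_{j\in I_m}V_j/p_j$ therefore satisfies
$$
\mathbb E(Z_m^2)\le Cs_m^2\quad\text{and}\quad0\le Z_m\le C\sum_{j\in I_m}p_j\sigma_j^2\le Cs_m^2/\varepsilon.
$$

We use Bernstein's inequality in the following form (see Boucheron *et al.*, 2013, Chapter 2). If $0\le Z\le B$ and $\mathbb E(Z^2)\le v$, then the mean of $N$ independent copies of $Z$ differs from $\mathbb E(Z)$ by more than $\sqrt{2vt/N}+Bt/N$ with probability at most $2e^{-t}$.

All indices in $I_m$ are smaller than $2\lambda_m$. As $x$ and the four expressions vary, there are thus at most $e^{C\lambda_m}$ distinct variables $Z_m$ and $V_j$, $j\in I_m$. Apply the inequality to each of them, with $t$ a sufficiently large constant multiple of $\nu\lambda_m$. Outside an event of probability at most $\sum_me^{-2\nu\lambda_m}\le e^{-\nu\lambda}/2$, we obtain for all $x$, $m$ and $j\in I_m$
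$$
\Big|\sum_{l\in I_m}\frac{\zeta_l}{p_l}\Big|\le C\Big(\Delta_m+\frac{\Delta_m^2}\varepsilon\Big),\qquad|\zeta_j|\le C(z_j+z_j^2),\qquad z_j:=p_j\sigma_j\sqrt{\frac{\nu\lambda_m}N}\le\frac{\Delta_m}\varepsilon.
$$
If $C_0$ is large, (13) shows that $\Delta_m\le\varepsilon$ and $|\zeta_j|\le Cz_j\le1/2$. Then $|\log(1+\zeta_j)-\zeta_j|\le\zeta_j^2$, and
$$
\sum_{j\in I_m}\frac{\zeta_j^2}{p_j}\le C\,\frac{\nu\lambda_m}N\sum_{j\in I_m}p_j\sigma_j^2\le\frac{C\Delta_m^2}\varepsilon\le C\Delta_m.
$$
Hence $\|\widehat\Gamma-\Gamma\|_\infty\le C\sum_m\Delta_m\le\delta\varepsilon$ for $C_0$ large. In view of (12),
$$
\sup_{x\in E}\big|\widehat\Gamma(x)-\tau(x)+\overline\tau(Q_{j_0}(x))\big|\le7\delta\varepsilon. \tag{15}
$$

*Step 3: the extreme residuals.* We first show that
$$
2^{j_0d}(j_0+\lambda)\le CS_J^\alpha. \tag{16}
$$
Since $S_J^\alpha\ge\lambda$, this is clear if $j_0=0$. It is also clear if $J\varepsilon>\delta/2$, because this forces $J\le C$. In the remaining case, the minimality of $j_0$ gives $\sum_{j=j_0}^J\sqrt{\omega_j}>\delta/2$. By Lemma 1(i), $\omega_j^{\alpha-2}\le2S_J^\alpha2^{-jd}/(j_0+\lambda)$ for $j_0\le j\le J$. Summing a geometric series, we find
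$$
\frac\delta2\le C\left(\frac{S_J^\alpha\,2^{-j_0d}}{j_0+\lambda}\right)^{1/(2\alpha-4)},
$$
which proves (16).

For $Q\in\mathcal Q_{j_0}$, hypotheses $(H_1)$ and $(H_2)$, followed by (16), give
$$
N\,\mathbb P(X\in Q,\ \log W\ge-\delta\varepsilon)\ge cN2^{-j_0d}2^{-J\eta\alpha}\ge cC_0\nu(j_0+\lambda).
$$
Every $Q\in\mathcal Q_{j_0}$ thus contains some $X_i$ with $\log W_i\ge-\delta\varepsilon$, except on an event of probability at most $2^{j_0d}\exp(-cC_0\nu(j_0+\lambda))$. This probability is at most $e^{-\nu\lambda}/2$ for $C_0$ large.

Suppose that neither exceptional event occurs. No cube of $\mathcal Q_J$ is then empty, by Step 2 if $j_0<J$ and by the present step if $j_0=J$. For $X_i\in Q\in\mathcal Q_{j_0}$, (15) shows that $\log\widetilde Y_i-\widehat\Gamma(X_i)$ is within $7\delta\varepsilon$ of $\overline\tau(Q)+\log W_i$. As $\log W_i\le0$, the maximum in (8) is within $8\delta\varepsilon$ of $\overline\tau(Q_{j_0}(x))$. A second use of (15) gives $\|\widetilde\theta^+-\theta\|_\infty\le15\delta\varepsilon=\varepsilon/2$. ∎

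**Proof of Theorem 2.** By Lemma 1(ii), $N_J\le4^{-\eta(J^*-J)}N_{J^*}$ for $0\le J\le J^*$. The batches therefore contain at most $C_1N_{J^*}\le n$ observations in total, and $2^{J\eta}\le N_J\le n$ at each level.

The initial error is at most $c_g\le\varepsilon_0$, and $\varepsilon_J/2\le\varepsilon_{J+1}$. Apply Proposition 2 at level $J$, conditionally on the earlier batches, with $\nu=J^*-J+2$. We obtain $\|\widehat\theta_n-\theta\|_\infty\le\varepsilon_{J^*+1}$, except with probability at most $\sum_{i\ge2}e^{-i\lambda}\le e^{-\lambda}$.

Finally, $N_{J_n}\le n<C_1N_{J^*+1}$, so that $J_n-J^*\le C$ by Lemma 1(ii). Hence $\varepsilon_{J^*+1}\le C\,r_n(\omega,\lambda)$. On the event considered, $\theta$ and $\widehat\theta_n$ are bounded by a constant, and the same bound holds for $\|\widehat g_n-g\|_\infty$ with a larger $C$. ∎

In the three remaining proofs, constants may depend on all the quantities which are fixed in the statements. Lemma 1(i) gives $2^{Jd}\le N_J\le C(J+\lambda)2^{J(\alpha\eta+d)}$, so that $J_n\asymp\log n$ for fixed $\lambda$.

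**Proof of Corollary 1.** Here $u_j^{\alpha-1}\asymp2^{j(d-s(\alpha-2))}$. Uniformly in $J$ and $\lambda$, Lemma 1(i) gives
$$
S_J^\alpha\asymp(J+\lambda)\,2^{J(d-s(\alpha-2))}\ \text{ if } s<s_*,\qquad S_J^\alpha\asymp\lambda\ \text{ if } s>s_*.
$$
If $s=s_*$, then $u_j\asymp1$ and $U_m\le C\lambda_m$. Thus $cU_m\le\lambda_m^{1/\alpha}U_m^{1-1/\alpha}\le C\lambda_m$, and summing over the nonempty blocks gives $cJ\le S_J\le C(J+\lambda)$.

For fixed $\lambda$, the largest $J$ with $2^{J(2\eta+d)}(J+\lambda)\le n$ satisfies $2^{-J\eta}\asymp(\log n/n)^{\eta/(2\eta+d)}$. The largest $J$ with $2^{J\eta\alpha}S_J^\alpha\le n$ satisfies $2^{-J\eta}\asymp v_n$. Since $J_n$ is the smaller of these two integers, the first assertion follows.

Now let $n=2^k$ and $\lambda=2\log k$. Evaluate (4) at the integer $J_n\asymp k$ associated with $\lambda=2$. By the bounds above, the orders of the three terms are unchanged, except that the last one becomes $(\lambda/n)^{1/\alpha}$ when $s>s_*$. Since $\sum_kk^{-2}<\infty$, Theorem 2 and the Borel–Cantelli lemma give the second assertion. ∎

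**Proof of Corollary 2.** (i) If $\omega(0+)>0$, then $\omega_j\asymp1$ and the computation for $s=0$ in Corollary 1 applies. If $\omega_j\to0$, Lemma 1(i) gives $S_J^\alpha=o(J2^{Jd})$, and so $N_J=o(J2^{J(\alpha\eta+d)})$ because $\alpha>2$. Since $n<N_{J_n+1}$ and $J_n\asymp\log n$, the quantity $2^{-J_n\eta}$ is negligible with respect to (3).

(ii) One always has $r_n(\omega,\lambda)\ge n^{-1/\alpha}$. The two conditions of the statement are together equivalent to $N_J=O(2^{J\eta\alpha})$. If this holds, then $n<N_{J_n+1}$ gives $2^{-J_n\eta}=O(n^{-1/\alpha})$. Conversely, suppose that $r_n(\omega,\lambda)=O(n^{-1/\alpha})$, and take $n=\lceil N_J\rceil-1$ with $J$ large. Then $J_n<J$, so that $r_n(\omega,\lambda)\ge2^{-J\eta}$ by Lemma 1(ii). Hence $N_J=O(2^{J\eta\alpha})$. ∎

**Proof of Corollary 3.** Let $L(x,z)=L_0(x)+L_1(x,z)z^{-b(x)}$. There is $z_1\ge1$ such that $L(x,z)\ge\min_EL_0/2$ for $z\ge z_1$. For $z\le z_1$,
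$$
L(x,z)\ge\overline{\mathcal F}(y\,|\,x)\ge\overline{\mathcal F}(1-1/z_1\,|\,x)\ge z_1^{-\alpha}\min_EL_0/2.
$$
So $L$ is bounded away from zero, and $(H_2)$ holds. With $h=\|x-x'\|$, the Hölder conditions then give
$$
|\log\overline{\mathcal F}(y\,|\,x)-\log\overline{\mathcal F}(y\,|\,x')|\le Ch^s\log(ez).
$$
Since $\overline{\mathcal F}\le1$, the same bound holds for $|\overline{\mathcal F}(y\,|\,x)-\overline{\mathcal F}(y\,|\,x')|$. In (1), use the first bound when $z\le n^{\alpha+1}$ and the second one otherwise. For $1\le p\le n$, this gives
$$
M_p(x)\le e^{Ch^s\log n}M_p(x')+Ch^sn^{-\alpha}\log n\le e^{C'h^s\log n}M_p(x'),
$$
where the last step uses (14).

For $n=2^k$ large, Theorem 2 therefore applies with $\omega(h)=k^2h^s$, and its constant does not depend on $\omega$. Replacing the modulus $h^s$ by $k^2h^s$ multiplies $S_J$, and hence (4), by at most $k^2$. For the modulus $h^s$ and $\lambda=2\log k$, the proof of Corollary 1 shows that (4) is $O(n^{-\rho}\log n)$. The Borel–Cantelli lemma completes the proof. ∎

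## Appendix: Auxiliary results and proofs

We first collect the elementary properties of $S_J$ and $N_J$.

**Lemma 1.** *Let $n\ge\lambda\ge2$.*

*(i) One has $S_J^\alpha\ge\lambda$ and*
$$
\max_{j\le J}\Big[\tfrac12(j+\lambda)2^{jd}\omega_j^{\alpha-2}\Big]^{1/\alpha}\le S_J\le\sum_{j\le J}\Big[(j+\lambda)2^{jd}\omega_j^{\alpha-2}\Big]^{1/\alpha}.
$$

*(ii) One has $N_0=\lambda$, $N_{J+1}\ge4^\eta N_J$ and $2^{-(J_n+1)\eta}\le r_n(\omega,\lambda)\le3\cdot2^{-J_n\eta}$.*

**Proof of Lemma 1.** (i) The sequence $(S_J)$ is nondecreasing and $S_0^\alpha=\lambda$. For $j\in I_m$, we have $(j+\lambda)/2<\lambda_m\le j+\lambda$. The lower bound follows from $U_m\ge u_j$, and the upper bound from the subadditivity of $t\mapsto t^{1-1/\alpha}$.

(ii) The first two claims follow from the same two properties of $(S_J)$ and from $\alpha>2$. In particular, $J_n$ is well defined. Taking $J=J_n$ in (4) gives the upper bound on $r_n(\omega,\lambda)$. For $J\le J_n$, the first term in (4) exceeds $2^{-(J_n+1)\eta}$. For $J=J_n+1$, one of the two other terms does, because $n<N_J$. These two terms are nondecreasing in $J$, which proves the lower bound. ∎

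The second lemma selects the scales used in the lower bound. They are sparse enough for the perturbation to respect the modulus, and they still account for a fixed fraction of $S_J$.

**Lemma 2.** *Let $\mathcal J$ consist of the largest element of each nonempty class $\{0\le j\le J:2^{-i-1}<\omega_j\le2^{-i}\}$, $i\ge0$. Put $U'_m=\sum_{j\in\mathcal J\cap I_m}u_j$ and $S'=\sum_m\lambda_m^{1/\alpha}(U'_m)^{1-1/\alpha}$. Then:*

*(i) $\sum_{j\in\mathcal J,\,j\ge k}\omega_j\le4\omega_k$ for every $k\ge0$;*

*(ii) $\sum_{j\in\mathcal J}\omega_j|\psi_j^\xi(x)-\psi_j^\xi(x')|\le5\,\omega(\|x-x'\|)$ for all $\xi$ and $x\ne x'$ in $E$;*

*(iii) $S_J\le CS'$.*

**Proof of Lemma 2.** (i) The sequence $(\omega_j)$ is nonincreasing. If $2^{-i-1}<\omega_k\le2^{-i}$, the sum is at most $\sum_{i'\ge i}2^{-i'}<4\omega_k$.

(ii) Let $h=\|x-x'\|\le1$. The index $j=0$ does not contribute, since $\psi_0^\xi\equiv1$ on $E$. By (i), the indices with $2^{-j}<h$ contribute at most $4\omega(h)$.

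For the other indices, $2^j\omega_j\le\omega(h)/h$. Let $\mathcal I$ be the interval with endpoints $\|x-\xi\|$ and $\|x'-\xi\|$, whose length is at most $h$. Then $|\psi_j^\xi(x)-\psi_j^\xi(x')|$ equals $2^j$ times the length of $\mathcal I\cap(2^{-j},2^{1-j})$. These sets are disjoint, so that the contribution of these indices is at most $\omega(h)$.

(iii) If $j'$ is the largest element of the class of $j$, then $j'\ge j$ and $\omega_j\le2\omega_{j'}$. Hence $u_j\le2\cdot2^{-(j'-j)d/(\alpha-1)}u_{j'}$, and it follows that $U_m\le C\sum_{m'\ge m}U'_{m'}$. By subadditivity,
$$
S_J\le C\sum_{m'}(U'_{m'})^{1-1/\alpha}\sum_{m\le m'}\lambda_m^{1/\alpha}\le CS'.\qquad∎
$$

The last lemma bounds the effect of moving the endpoint, either by a translation or by a deformation which leaves the distribution unchanged far from the endpoint.

**Lemma 3.** *Let $\beta\in[0,1]$, and let $\widetilde q$ be the density of $\beta+T$.*

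*(i) If $T$ has the distribution function $G$, then $\|\widetilde q/q-1\|_q\le C\beta$.*

*(ii) Let $\kappa_j\ge0$ and $t_j>0$ be finitely many numbers with $\sum_j\kappa_j\le1$ and $\sum_j\kappa_jt_j=\beta$. Put $\phi(t)=t+\sum_j\kappa_j(t\wedge t_j)$. If $T$ has the distribution function $G\circ\phi$, then $\|\widetilde q/q-1\|_q\le C\sum_j\kappa_jt_j^{\alpha/2}$.*

**Proof of Lemma 3.** Recall that $q(z)=\alpha e^{-z}(1-e^{-z})^{\alpha-1}$. Let $0\le\Delta\le1$ and $z>\Delta$. By concavity, $(1-e^{-(z-\Delta)})/(1-e^{-z})$ lies in $[1-\Delta/z,1]$. Hence
$$
\frac{q(z-\Delta)}{q(z)}\le e\quad\text{and}\quad\left|\frac{q(z-\Delta)}{q(z)}-1\right|\le\alpha\Delta\Big(1+\frac1z\Big). \tag{17}
$$
Since $(1+1/z)(1-e^{-z})\le2$ and $\alpha>2$, we have, for every $t>0$,
$$
\int_0^tq(z)\,dz\le t^\alpha\quad\text{and}\quad\int_0^t\Big(1+\frac1z\Big)^2q(z)\,dz\le\frac{4\alpha}{\alpha-2}\,(1\wedge t)^{\alpha-2}. \tag{18}
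$$
In both parts of the lemma, $\widetilde q$ vanishes on $(0,\beta)$, and this interval contributes at most $\beta^{\alpha/2}$ to the norm. Part (i) now follows from (17) with $\Delta=\beta$, and from (18).

For (ii), let $z>\beta$. Then $\phi(z-\beta)=z-\Delta$, where
$$
0\le\Delta=\sum_j\kappa_j(\beta+t_j-z)_+\le\sum_j\kappa_jt_j\,\mathbf 1\{z<\beta+t_j\}\le\beta.
$$
For almost every such $z$,
$$
\widetilde q(z)=q(z-\Delta)\Big[1+\sum_j\kappa_j\mathbf 1\{z<\beta+t_j\}\Big],
$$
and (17) gives
$$
\left|\frac{\widetilde q(z)}{q(z)}-1\right|\le C\sum_j\kappa_j\Big[1+t_j\Big(1+\frac1z\Big)\Big]\mathbf 1\{z<\beta+t_j\}.
$$
By Minkowski's inequality and (18),
$$
\|\widetilde q/q-1\|_q\le\beta^{\alpha/2}+C\sum_j\kappa_j(\beta+t_j)^{\alpha/2}\le C\beta^{\alpha/2}+C\sum_j\kappa_jt_j^{\alpha/2}.
$$
Finally, $\beta^{\alpha/2}\le\sum_j\kappa_jt_j^{\alpha/2}$ by Jensen's inequality, because $\sum_j\kappa_j\le1$ and $\alpha>2$. ∎
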